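# A short proof of the Lei–Nešić–Pu recurrence theorem for finite-sample MPPI

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Lei, Nešić and Pu (2026) on semi-global practical recurrence of model predictive path integral (MPPI) control. The assumptions are theirs: deterministic dynamics, a compact convex input set, local Lipschitz continuity, finite-horizon cost domination, and a unique, uniformly separated minimizer that the sampling prior covers uniformly. The earlier proof passes through infinite-sample MPPI and invokes a theorem on suboptimal model predictive control. The present proof needs neither. It counts the samples near the minimizer, re-optimizes the predicted trajectory from a cheap stage, and ends with an induction. It also gives a stronger conclusion: for a sufficiently long horizon, one sample size serves all temperatures below a threshold, and this size is logarithmic in the inverse failure probability.

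## 1. Introduction

Model predictive control (MPC) solves a finite-horizon optimal control problem at each time step and applies the first input. Its classical stability theory assumes an exact solution, which is rarely available when the cost is nonconvex or nonsmooth.

MPPI replaces the exact solution by an average of random control sequences, weighted exponentially by cost (Williams et al., 2018). It requires only simulation of the dynamics. A closed-loop guarantee must therefore account for the temperature $\lambda$ of the weights and for the number $M$ of samples.

Earlier theory falls into two groups. (1) One group treats MPPI as an optimizer. Yi et al. (2024), Homburger et al. (2025) and Fazlyab et al. (2026) study its infinite-sample limit, and Yoon et al. (2022) bound the Monte Carlo error. Fiedler and Borghi (2026) combine a bias bound with a Monte Carlo bound for nonsmooth costs, as Dragomir et al. (2026) do for a related estimator with smooth costs. In both papers the required sample size grows as the temperature falls. Beaudin et al. (2026) estimate the probability that some sample lands near the optimum, but their analysis excludes the MPPI average. (2) The other group treats the closed loop. Yoon and Kim (2026a,b) obtain stability results for linear systems and, using contraction theory, for nonlinear systems. The closest work is Lei, Nešić and Pu (2026), cited below as LNP. Their main theorem (Proposition 10 there) establishes semi-global practical recurrence, in the sense of Grammatico et al. (2013), under Assumptions 1–5 below.

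The proof in LNP has four parts:

- a Laplace estimate for the infinite-sample control;
- a variance analysis of the ratio estimator that approximates it;
- the suboptimal-MPC theorem of Fiedler and Trimpe (2025);
- an invariance argument followed by a hitting-time argument.

The infinite-sample control does not occur in the statement of the theorem, and this paper removes it from the proof. Under the same assumptions, the contributions are:

1. The finite-sample control is compared directly with the minimizer. The only random quantity to be estimated is one binomial count.
2. The Lyapunov decrease is obtained from a pigeonhole argument that applies to every control sequence of bounded cost. No MPC theorem is imported.
3. One induction gives boundedness and recurrence together on any finite time window. The sample threshold does not depend on the temperature once the temperature is small enough.

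The tools are classical. The split into near and far samples is the quantitative Laplace principle of Fornasier et al. (2024, Proposition 4.5), used here for the empirical measure, whereas LNP use it for the prior. Counting good samples is standard in random search, and the tail estimate is Chernoff's (1952). Re-optimizing from a cheap stage is the device of Grimm et al. (2005). What this paper adds is the observation that these steps suffice. Each is proved in full.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb N=\{1,2,\dots\}$, and $\Pi_0\mathbf u=u_0$ for $\mathbf u=(u_0,\dots,u_{N-1})$. We use $\inf\emptyset=\infty$ and $e^{-\infty}=0$.

## 2. Problem Setting and Algorithm

### 2.1. System Dynamics and Optimization Problem

The plant is
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U,\tag{1}$$
where $\mathbb U\subseteq[-u_{\max},u_{\max}]^m$ is nonempty, compact and convex, and $u_{\max}>0$. For a horizon $N$, put $D:=2\sqrt{mN}\,u_{\max}$. Every $\mathbf u\in\mathbb U^N$ has $\|\mathbf u\|\le D/2$, so $\mathbb U^N$ has diameter at most $D$.

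Given a stage cost $\ell\ge0$ and a terminal cost $\ell_f\ge0$, define
$$J_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(\hat x_k,u_k)+\ell_f(\hat x_N),\qquad V_N(x):=\min_{\mathbf u\in\mathbb U^N}J_N(x,\mathbf u),$$
where $\hat x_0=x$ and $\hat x_{k+1}=f(\hat x_k,u_k)$. Write $\Omega_c:=\{x:V_N(x)\le c\}$. The assumptions are numbered as in LNP and are imposed for every horizon.

**Assumption 1 (Bounded cost).** For each $x$, the function $J_N(x,\cdot)$ has a finite upper bound $C_N(x)$ on $\mathbb U^N$.

**Assumption 2 (Local Lipschitz continuity).** For each $c>0$, the set $\Omega_c$ is compact, $f$ is Lipschitz on $\Omega_c\times\mathbb U$, and $J_N$ is Lipschitz on $\Omega_c\times\mathbb U^N$. Let $L=L_{c,N}>0$ be a Lipschitz constant of $J_N$ with respect to $\mathbf u$ on this set.

**Assumption 3 (Cost domination).** There are a continuous, positive definite, radially unbounded $\sigma:\mathbb R^n\to[0,\infty)$ and a locally bounded $\bar a:\mathbb R^n\to[1,\infty)$ such that, for all $x$, $u$ and $N$,
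$$\ell(x,u)\ge\sigma(x),\qquad V_N(x)\le\bar a(x)\sigma(x).$$

**Remark 1 (Use of the assumptions).** Assumption 1 follows from Assumption 2 and appears only in Appendix D. The only constant needed from Assumption 2 is $L$. The rest of that assumption makes $f$, $J_N$ and $V_N$ Borel measurable, so the probabilities below are well defined.

### 2.2. Finite-Sample MPPI Algorithm

Fix a probability measure $P$ on $\mathbb U^N$, called the prior, a temperature $\lambda>0$ and a sample size $M$. At the state $x$, the controller draws $\mathbf u^{(1)},\dots,\mathbf u^{(M)}$ i.i.d. from $P$, independently of the past, and computes
$$\omega_i:=\frac{e^{-J_N(x,\mathbf u^{(i)})/\lambda}}{\sum_{j=1}^M e^{-J_N(x,\mathbf u^{(j)})/\lambda}},\qquad \mathbf u_{M,\lambda}(x):=\sum_{i=1}^M\omega_i\mathbf u^{(i)}.\tag{2}$$
By convexity, $\mathbf u_{M,\lambda}(x)\in\mathbb U^N$. The closed loop is (1) with $u_t=\Pi_0\mathbf u_{M,\lambda}(x_t)$.

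## 3. Main Results

Section 3.1 shows that (2) is nearly optimal with high probability. Section 3.2 bounds the value function after the first input of a sequence has been applied. Section 3.3 combines the two. The complete proof occupies Appendices A–C.

### 3.1. Suboptimality of Finite-sample MPPI

Fix $N$ and $c>0$, and let $\mathbf u^\star(x)$ denote the minimizer of $J_N(x,\cdot)$. The separation gap and the prior coverage are
$$G(R):=\inf\{J_N(x,\mathbf u)-V_N(x):\ x\in\Omega_c,\ \mathbf u\in\mathbb U^N,\ \|\mathbf u-\mathbf u^\star(x)\|\ge R\},$$
$$q(\rho):=\inf_{x\in\Omega_c}P\{\mathbf u:\|\mathbf u-\mathbf u^\star(x)\|\le\rho\}.$$

**Assumption 4 (Unique, separated minimizer).** For each $c>0$, the minimizer is unique on $\Omega_c$, and $G(R)>0$ for all $R>0$.

**Assumption 5 (Prior coverage).** For each $c>0$, $q(\rho)>0$ for all $\rho>0$.

**Proposition 1 (Near-optimality).** *Suppose Assumptions 2, 4 and 5 hold, and let $N\in\mathbb N$ and $c,\eta>0$. There are $\bar\lambda>0$ and $q\in(0,1]$ such that, for all $x\in\Omega_c$, $\lambda\in(0,\bar\lambda)$ and $M\in\mathbb N$,*
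$$\mathbb P\big[J_N(x,\mathbf u_{M,\lambda}(x))\le V_N(x)+\eta\big]\ge1-e^{-Mq/8}.$$

**Remark 2 (Interpretation).** It is enough that a fixed fraction of the samples lands near $\mathbf u^\star(x)$. This event does not involve $\lambda$, and lowering $\lambda$ only improves the resulting error bound. The temperature–sampling tradeoff in LNP comes from approximating the infinite-sample control, which is not needed here.

### 3.2. One-step Lyapunov Decrease

For $c>0$, define
$$\gamma:=\sup\{\bar a(x):\sigma(x)\le2c\}.\tag{3}$$
Under Assumption 3 the supremum is over a compact set, so $1\le\gamma<\infty$. Note that $\gamma$ does not depend on $N$.

**Proposition 2 (One-step bound).** *Suppose Assumption 3 holds, and let $N\ge2$ and $c>0$. If $x\in\mathbb R^n$ and $\mathbf u\in\mathbb U^N$ satisfy $J:=J_N(x,\mathbf u)\le2c$, then*
$$V_N(f(x,u_0))\le J-\frac{V_N(x)}{\gamma}+\frac{\gamma J}{N-1}.$$

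### 3.3. Semi-global Practical Recurrence

For $\tau>0$ and $N\ge2$, LNP define $\gamma_{c,\tau}:=\sup\{\bar a(x):\sigma(x)\le c+\tau\}$ and
$$\alpha_{N,c,\tau}:=1-(\gamma_{c,\tau}-1)^2\Big(1-\frac1{\gamma_{c,\tau}}\Big)^{N-2},\qquad \mathcal A_{c,\varepsilon}:=\{x\in\Omega_c:\alpha_{N,c,\tau}\,\sigma(x)\le2\varepsilon\}.$$
The proof uses only that $\alpha_{N,c,\tau}\le1$.

**Theorem 3 (Practical recurrence).** *Consider the closed loop (1)–(2) under Assumptions 2–5. Given $r>0$, choose $c>0$ with $c\ge\sup_{\|x\|\le r}\bar a(x)\sigma(x)$. With $\gamma$ from (3), put $\underline N:=\lceil1+8\gamma^2\rceil$ and $\beta:=1-1/(2\gamma)$.*

*(i) For every $N\ge\underline N$ and $\varepsilon\in(0,c]$ there are $\bar\lambda>0$ and $q\in(0,1]$ such that, for all $\lambda\in(0,\bar\lambda)$, $M,T\in\mathbb N$ and $\|x_0\|\le r$,*
$$\mathbb P\big[V_N(x_t)\le\max\{\beta^tc,\varepsilon\}\text{ for }t=0,\dots,T\big]\ge1-Te^{-Mq/8}.\tag{4}$$

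*(ii) For every $\varepsilon,\tau>0$ and $p\in(0,1)$,*
$$\begin{gathered}\exists\,T\in\mathbb N\quad\forall N\ge\underline N\quad\exists\,\bar\lambda>0,\ \underline M\in\mathbb N\quad\forall\lambda\in(0,\bar\lambda),\ M\ge\underline M,\ \|x_0\|\le r:\\ \mathbb P\big[\exists\,k\in\{0,\dots,T\}:x_k\in\mathcal A_{c,\varepsilon}\big]>1-p.\end{gathered}$$

**Remark 3 (Comparison).** Part (ii) implies Proposition 10 of LNP. It is stronger because $\underline M$ is chosen before $\lambda$. The proof gives $\underline M=\lfloor(8/q)\ln(T/p)\rfloor+1$. The threshold in LNP is proportional to $(T/p)\exp(C^2/\lambda^2)$, where $C$ bounds $J_N$ on $\Omega_c\times\mathbb U^N$. The constant $q$ is the prior mass of a small ball in dimension $mN$ and can be very small.

The theorem of LNP asserts only that some $\underline N$ exists. Their proof gives a value of order $\gamma\ln\gamma$, against order $\gamma^2$ here. Appendix D recovers their value, together with their three intermediate estimates. Theorem 3 does not depend on that appendix.

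## 4. Conclusions

Under the assumptions of LNP, practical recurrence of finite-sample MPPI follows from a binomial count, a pigeonhole bound and an induction. Avoiding the infinite-sample limit shortens the proof and makes the sample threshold uniform over small temperatures. The guarantee still concerns finite time windows and still relies on a unique minimizer.

## Generative AI Use

This paper was written by an AI model. The proofs have not been machine-checked or externally reviewed.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.
- A. Beaudin, Y. Sonmez, H. Krasowski, M. Arcak. Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522, 2026.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.
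- R.-A. Dragomir, F. Portier, V. Priser. Importance sampling optimization with Laplace principle. arXiv:2604.02882, 2026.
- M. Fazlyab, S. Sharifi, J. Wang. Model predictive path integral control as preconditioned gradient descent. *IEEE Control Systems Letters*, 2026.
- C. Fiedler, G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
- C. Fiedler, S. Trimpe. On the analysis of suboptimal nonlinear model predictive control schemes without terminal constraints. *IEEE Control Systems Letters*, 9:2363–2368, 2025.
- M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM Journal on Optimization*, 34(3):2973–3004, 2024.
- S. Grammatico, A. Subbaraman, A. R. Teel. Discrete-time stochastic control systems: a continuous Lyapunov function implies robustness to strictly causal perturbations. *Automatica*, 49(10):2939–2952, 2013.
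- G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50(5):546–558, 2005.
- L. Grüne, A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53(9):2100–2111, 2008.
- H. Homburger, F. Messerer, M. Diehl, J. Reuter. Optimality and suboptimality of MPPI control in stochastic and deterministic settings. *IEEE Control Systems Letters*, 9:763–768, 2025.
- C. Lei, D. Nešić, Y. Pu. Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
- G. Williams, P. Drews, B. Goldfain, J. M. Rehg, E. A. Theodorou. Information-theoretic model predictive control: theory and applications to autonomous driving. *IEEE Transactions on Robotics*, 34(6):1603–1622, 2018.
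- Z. Yi, C. Pan, G. He, G. Qu, G. Shi. CoVO-MPC: theoretical analysis of sampling-based MPC and optimal covariance design. *Learning for Dynamics and Control*, 242:1122–1135, 2024.
- H.-J. Yoon, H. Kim. Finite-sample closed-loop stability of model predictive path integral control for linear time-invariant systems. arXiv:2607.04006, 2026a.
- H.-J. Yoon, H. Kim. Stochastic stability of nonlinear MPPI via contraction theory and control Lyapunov functions. arXiv:2607.06945, 2026b.
- H.-J. Yoon, C. Tao, H. Kim, N. Hovakimyan, P. G. Voulgaris. Sampling complexity of path integral methods for trajectory optimization. *American Control Conference*, 3482–3487, 2022.

## Appendix A. Proof of Proposition 1

Put $R:=\eta/(2L)$. Choose $\rho>0$ with $g:=G(R)-L\rho>0$, let $q:=q(\rho)$, and choose $\bar\lambda>0$ with $2De^{-g/\bar\lambda}\le qR$.

Fix $x\in\Omega_c$. Call a sample *near* if its distance from $\mathbf u^\star(x)$ is at most $\rho$, and *far* if that distance is at least $R$. Let $K$ be the number of near samples.

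A near sample costs at most $V_N(x)+L\rho$, and a far sample costs at least $V_N(x)+G(R)$. If $K\ge1$, some near sample has weight at most $1/K$. By (2), every far sample then has weight at most $e^{-g/\lambda}/K$. Hence
$$\|\mathbf u_{M,\lambda}(x)-\mathbf u^\star(x)\|\le\sum_{i=1}^M\omega_i\|\mathbf u^{(i)}-\mathbf u^\star(x)\|\le R+D\,\frac MK\,e^{-g/\lambda}.\tag{5}$$
If $K>Mq/2$ and $\lambda<\bar\lambda$, the right side is at most $2R$, so the cost exceeds $V_N(x)$ by at most $2LR=\eta$.

Finally, $K$ is binomial with success probability at least $q$. Markov's inequality gives
$$\mathbb P[K\le Mq/2]\le2^{Mq/2}\,\mathbb E\,2^{-K}\le2^{Mq/2}(1-q/2)^M\le(2/e)^{Mq/2}\le e^{-Mq/8}.\qquad\blacksquare$$

## Appendix B. Proof of Proposition 2

Write $\ell_j:=\ell(\hat x_j,u_j)$. Since $\ell_1+\dots+\ell_{N-1}\le J$, some $k\in\{1,\dots,N-1\}$ has $\sigma(\hat x_k)\le\ell_k\le J/(N-1)\le2c$.

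Starting from $\hat x_1=f(x,u_0)$, apply $u_1,\dots,u_{k-1}$ (no inputs if $k=1$), followed by an optimal sequence of length $N-k+1$ for $\hat x_k$. This is an admissible sequence of length $N$, so
$$V_N(\hat x_1)\le\sum_{j=1}^{k-1}\ell_j+V_{N-k+1}(\hat x_k)\le J-\ell_0+\frac{\gamma J}{N-1}.\tag{6}$$
Also $\sigma(x)\le\ell_0\le2c$, which gives $\ell_0\ge\sigma(x)\ge V_N(x)/\gamma$. $\blacksquare$

## Appendix C. Proof of Theorem 3

**(i)** Take $\bar\lambda$ and $q$ from Proposition 1 with $\eta:=\varepsilon/(4\gamma)$. Put $b_t:=\max\{\beta^tc,\varepsilon\}\in[\varepsilon,c]$. By the choice of $c$, we have $V_N(x_0)\le c=b_0$.

Suppose $V_N(x_t)\le b_t$, so that $x_t\in\Omega_c$. Conditionally on the past, with probability at least $1-e^{-Mq/8}$, the cost $J$ of $\mathbf u_{M,\lambda}(x_t)$ satisfies
$$J\le V_N(x_t)+\frac{b_t}{4\gamma}\le2b_t\le2c.$$
In that case Proposition 2 and $N-1\ge8\gamma^2$ give
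$$V_N(x_{t+1})\le\Big(1-\frac1\gamma\Big)V_N(x_t)+\frac{b_t}{4\gamma}+\frac{2\gamma b_t}{N-1}\le\beta b_t\le b_{t+1}.$$
So the bound $V_N(x_t)\le b_t$ fails for the first time at any given step with probability at most $e^{-Mq/8}$. Summing over $T$ steps proves (4).

**(ii)** The set $\mathcal A_{c,\varepsilon}$ grows with $\varepsilon$, so we may assume $\varepsilon\le c$. Take
$$T:=\lfloor2\gamma\ln(c/\varepsilon)\rfloor+1,\qquad\underline M:=\lfloor(8/q)\ln(T/p)\rfloor+1.$$
Then $\beta^Tc\le e^{-T/(2\gamma)}c\le\varepsilon$, and $Te^{-Mq/8}<p$ for $M\ge\underline M$. By (4), with probability greater than $1-p$ we have $\sigma(x_T)\le V_N(x_T)\le\varepsilon\le c$. Since $\alpha_{N,c,\tau}\le1$, this implies $x_T\in\mathcal A_{c,\varepsilon}$. $\blacksquare$

## Appendix D. Supplementary Results

Nothing above uses this appendix. It shows that the other estimates of LNP, and their horizon threshold, can also be derived briefly. Let
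$$w(\mathbf u):=\frac{e^{-J_N(x,\mathbf u)/\lambda}}{\mathbb E_Pe^{-J_N(x,\cdot)/\lambda}},\qquad\mathbf u_{\infty,\lambda}(x):=\mathbb E_P[w(\mathbf u)\mathbf u].$$

**(1) Infinite-sample suboptimality (their Proposition 5).** Suppose Assumptions 2, 4 and 5 hold and $x\in\Omega_c$. Inequality (5) holds for any $R,\rho>0$ with $g=G(R)-L\rho>0$. Letting $M\to\infty$ and applying the strong law of large numbers gives
$$\|\mathbf u_{\infty,\lambda}(x)-\mathbf u^\star(x)\|\le R+De^{-g/\lambda}/q(\rho).$$
Their bound $\varepsilon_{N,c}(\lambda)$ is the infimum of the right side over such pairs with $\rho<R$. Its upper limit as $\lambda\to0$ is at most $R$ for every $R>0$, so it tends to zero. Multiplying by $L$ bounds the cost gap.

**(2) Monte Carlo error (their Proposition 7).** Suppose Assumption 1 holds. As in Agapiou et al. (2017, Theorem 2.1), put $\bar w:=M^{-1}\sum_iw(\mathbf u^{(i)})$ and write
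$$\mathbf u_{M,\lambda}-\mathbf u_{\infty,\lambda}=\Big(\frac1M\sum_iw(\mathbf u^{(i)})\mathbf u^{(i)}-\mathbf u_{\infty,\lambda}\Big)+(1-\bar w)\,\mathbf u_{M,\lambda}.$$
Let $\Gamma:=\ln\mathbb E_Pw^2=\ln(1+\chi^2(wP\|P))$. Each of the two terms has $L^2$ norm at most $(D/2)\sqrt{e^\Gamma/M}$. By Markov's inequality, with probability at least $1-\delta$,
$$\|\mathbf u_{M,\lambda}-\mathbf u_{\infty,\lambda}\|\le D\,e^{\Gamma/2}/\sqrt{M\delta},$$
which is half of their bound.

For $\phi(s):=\ln\mathbb E_Pe^{-sJ_N/\lambda}$, the derivative $\phi''(s)$ is $\lambda^{-2}$ times the variance of $J_N$ under the law proportional to $e^{-sJ_N/\lambda}P$. Therefore
$$\Gamma=\phi(2)-2\phi(1)+\phi(0)=\int_0^1\!\!\int_0^1\phi''(s+s')\,ds\,ds'\le C_N(x)^2/\lambda^2.$$

**(3) Lyapunov decrease (their Proposition 9).** This is the geometric-decay argument of Grüne and Rantzer (2008), with a suboptimality gap as in Fiedler and Trimpe (2025). Suppose Assumption 3 holds and $N\ge2$. From here on write $\gamma=\gamma_{c,\tau}$ and $\alpha=\alpha_{N,c,\tau}$. Let $x\in\Omega_c$ and $J_N(x,\mathbf u)=V_N(x)+\eta$ with $\eta\le\tau$. Then $\sigma(\hat x_k)\le c+\tau$ for $k<N$.

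Put $S_k:=\sum_{j=k}^{N-1}\ell_j+\ell_f(\hat x_N)$. Replacing this tail by an optimal one lowers the cost by at most $\eta$, so $S_k-\eta\le V_{N-k}(\hat x_k)\le\gamma\ell_k$ for $k<N$. Hence
$$S_{k+1}-\eta\le(1-1/\gamma)(S_k-\eta),\qquad S_1-\eta=V_N(x)-\ell_0\le(\gamma-1)\sigma(x).$$
It follows that $S_{N-1}\le\eta+(1-1/\gamma)^{N-2}(\gamma-1)\sigma(x)$. Use the first inequality of (6) with $k=N-1$, together with $V_2(\hat x_{N-1})\le\gamma S_{N-1}$, to obtain
$$V_N(f(x,u_0))\le S_1+(\gamma-1)S_{N-1}\le V_N(x)-\alpha\sigma(x)+\gamma\eta.\tag{7}$$
Under Assumptions 1–5, parts (1) and (2) bound the gap $\eta$ of $\mathbf u_{M,\lambda}(x)$ with probability at least $1-\delta$. Whenever that bound is at most $\tau$, inserting it in (7) gives their Proposition 9.

**(4) The horizon threshold.** Suppose $\alpha>0$. In Appendix C, take $\eta:=\min\{\tau,\alpha\varepsilon/(2\gamma^2)\}$ and use (7) in place of Proposition 2. Since $\sigma\ge V_N/\gamma$ on $\Omega_c$, the same induction proves (4) with $\beta=1-\alpha/(2\gamma)$. As $\alpha$ is nondecreasing in $N$, one $T$ works for all longer horizons. Thus Theorem 3(ii) also holds with $\underline N$ equal to the least $N\ge2$ for which $\alpha_{N,c,\tau}>0$, the threshold in LNP.
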